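\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\Sw}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Elementary approach to Morse theory for mathematical programs with switching constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short and self-contained proof of Shikhman's deformation and cell-attachment theorem for mathematical programs with switching constraints (MPSC), under the original assumptions. The deformations are composed of finitely many straight-line moves in local coordinates. At a nondegenerate W-stationary point a single move suffices: it shrinks the ascending coordinates to zero and doubles the descending ones. This move preserves feasibility, does not increase the objective function, and carries a whole neighborhood into a cell whose dimension is the W-index. The proof uses no Morse lemma, no flows of vector fields, and no result of smooth or stratified Morse theory.
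\end{abstract}

\section{Introduction}

A mathematical program with switching constraints has the form
\[
   \mbox{MPSC}:\quad \min \,\, f(x) \quad \mbox{s.t.} \quad x\in M,
\]
where
\[
   M=\left\{x \in \R^n \left|
   \begin{array}{l}
      h_i(x) =0,\ i \in I,\quad g_j(x) \geq 0,\ j \in J, \\
      F_{1,m}(x) \cdot F_{2,m}(x) = 0,\ m=1,\ldots, k
   \end{array}\right. \right\},
\]
the sets $I$ and $J$ are finite, and all functions belong to $C^2(\R^n,\R)$. This problem class and its stationarity notions go back to Mehlitz \cite{mehlitz}. Shikhman \cite{shikhman} determined how the lower level sets of MPSC depend on the level, following earlier work on nonlinear programs \cite{jjt}, complementarity constraints \cite{jrs} and vanishing constraints \cite{dss}. For $a<b$ write
\[
   M^a=\{ x \in M \mid f(x) \leq a\}, \qquad M^b_a=\{ x \in M \mid a \leq f(x) \leq b\}.
\]
His main result \cite[Theorem 3.4]{shikhman} assumes that $M_a^b$ is compact and that the linear independence constraint qualification holds on it. If $M^b_a$ is free of W-stationary points, then $M^b$ deforms onto $M^a$. If one nondegenerate W-stationary point is passed, then a cell is attached, and its dimension is the W-index of that point. Our purpose is to prove this result, Theorem \ref{thm:main} below, by simpler means.

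In \cite{shikhman}, the deformation comes from local vector fields, which are glued by a partition of unity and integrated up to a Lipschitz continuous hitting time. For the cell-attachment, $f$ is first brought into a normal form by a Morse lemma for MPSC, which rests on the classical Morse lemma for $C^2$-functions. The normal form is then split into a tangential and a normal part. Their contributions are combined by the product theorem for Morse data of Goresky and MacPherson \cite[Part I, Theorem 3.7]{gm}, a main theorem of stratified Morse theory. Work on related problem classes also passes through a normal form and a separate study of the normal part, see \cite{ls-sparse,ls-orth}. A unified account of the resulting statements is given in \cite{shikhman-sno}.

We replace the normal form and the product theorem by {\bf one inequality}. Take the active constraint functions as coordinates. After a linear change, and up to a constant and a Taylor remainder, the objective function near a nondegenerate W-stationary point is
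\[
   \sum_i u_i+\|z^+\|^2-\|z^-\|^2 ,
\]
where $u$ collects the active inequality and the bi-active switching constraints. We show that $f$ never exceeds its initial value on the segment
\begin{equation}\label{eq:segment}
   \mbox{from}\quad (u,\,z^+,\,z^-) \quad\mbox{to}\quad (u-|u|,\,0,\,2z^-),
\end{equation}
because the decrease of the displayed terms outweighs the change of the remainder. The segments are feasible, and their endpoints lie in a cone homeomorphic to $\R^w$, where $w$ is the W-index. This cone contains the cell. Thus the quadratic and the bi-active part of the index are obtained together. Away from W-stationary points we also move along segments, so no differential equation is solved. The tools are the inverse function theorem, the mean value theorem, diagonalization of quadratic forms, and compactness.

Several ingredients are known, and we prove them only to keep the text self-contained. The coordinates in Lemma \ref{lem:chart} and the descent directions in Lemma \ref{lem:regular} are those of \cite{jjt,shikhman}. Composing local deformations instead of integrating a vector field is an idea from the critical point theory of continuous functionals \cite{cdm,dm}. Attaching the cell close to the stationary level and then transporting it downwards is the classical scheme of \cite[\S 3]{milnor}; for the transport we use the cylinder argument of \cite[Proposition 0.18]{hatcher}. Finally, the $z$-part of the direction in (\ref{eq:segment}) is the usual linear model of a negative gradient field; see \cite{weber} for a proof of smooth cell-attachment from the dynamics of the gradient flow. Our contribution is the finite step (\ref{eq:segment}), with the estimate in Lemma \ref{lem:saddle}, and the short derivation of the theorem from it. We are not aware of an earlier use of this step for cell-attachment.

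Section \ref{sec:aux} recalls the definitions and sets up local coordinates. In Section \ref{sec:morse} we construct two deformations and deduce the theorem.

Throughout, $\Hh=[0,\infty)$ and $\Sw=\{(s_1,s_2)\in\R^2 \mid s_1s_2=0\}$. We write $\|\cdot\|$ for the Euclidean norm, $|u|$ for the vector with entries $|u_i|$, and $\|u\|_1=\sum_i|u_i|$. The closed ball of radius $r$ about the origin is $B(0,r)$, and $B^w$ is the closed unit ball of $\R^w$. For a continuous map $\varphi:\partial B^w\to A$, the space $A\cup_\varphi B^w$ arises from the disjoint union of $A$ and $B^w$ by identifying each $\omega\in\partial B^w$ with $\varphi(\omega)$. It is called $A$ with a $w$-cell attached. For $w=0$ this adds an isolated point.

\section{Notation and auxiliary results}\label{sec:aux}

Let $\bar x\in M$. Those of the functions $h_i$, $g_j$, $F_{1,m}$, $F_{2,m}$ which vanish at $\bar x$ are called active. The active inequality constraints and the bi-active switching constraints are indexed by
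\[
   J_0=\{j\in J \mid g_j(\bar x)=0\},\qquad
   \beta=\{m \mid F_{1,m}(\bar x)=F_{2,m}(\bar x)=0\}.
\]

\begin{definition}[LICQ and W-stationarity, cf. \cite{mehlitz}]
The point $\bar x$ satisfies the linear independence constraint qualification (LICQ) if the derivatives of the active functions at $\bar x$ are linearly independent. It is W-stationary if $Df(\bar x)$ is a linear combination of these derivatives in which the coefficients of $Dg_j(\bar x)$, $j\in J_0$, are nonnegative.
\end{definition}

The coefficients are the Lagrange multipliers, and LICQ makes them unique. We denote those of $g_j$, $F_{1,m}$, $F_{2,m}$ by $\bar\mu_j$, $\bar\sigma_{1,m}$, $\bar\sigma_{2,m}$. Subtracting from $f$ all active functions, each weighted by its multiplier, gives the Lagrange function $L$, so that $DL(\bar x)=0$. Let $T\subset\R^n$ be the common kernel of the derivatives of the active functions at $\bar x$.

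\begin{definition}[Nondegeneracy and W-index, cf. \cite{shikhman}]
A W-stationary point $\bar x$ is nondegenerate if
\begin{itemize}
   \item[] ND1: it satisfies LICQ,
   \item[] ND2: $\bar\mu_j>0$ for $j\in J_0$,
   \item[] ND3: $\bar\sigma_{1,m}\neq 0$ and $\bar\sigma_{2,m}\neq 0$ for $m\in\beta$,
   \item[] ND4: the quadratic form $D^2L(\bar x)$ is nonsingular on $T$.
\end{itemize}
Its W-index is then $QI+|\beta|$, where $QI$ counts the negative eigenvalues of the restriction of $D^2L(\bar x)$ to $T$.
\end{definition}

Under LICQ, the local model of $M$ is the cone
\[
   C=\Hh^{|J_0|}\times\Sw^{|\beta|}\times\R^p\subset\R^d,
   \qquad p=\dim T,\quad d=|J_0|+2|\beta|+p .
\]
Points of $\R^d$ are written as $y=(u,z)$ with $z\in\R^p$.

\begin{lemma}[Local coordinates, cf. \cite{jjt,shikhman}]\label{lem:chart}
Let $\bar x\in M$ satisfy LICQ. There are an open neighborhood $V$ of $0\in\R^d$ and a $C^2$-map $\psi:V\to\R^n$ with $\psi(0)=\bar x$ which maps $C\cap V$ homeomorphically onto an open subset of $M$, such that $\bar f=f\circ\psi$ has the following properties.
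\begin{itemize}
   \item[(i)] The point $\bar x$ is W-stationary if and only if $D_z\bar f(0)=0$ and the partial derivatives of $\bar f$ at $0$ in the $\Hh$-coordinates are nonnegative.
   \item[(ii)] In that case, the entries of $D_u\bar f(0)$ are $\bar\mu_j$, $j\in J_0$, and $\bar\sigma_{1,m},\bar\sigma_{2,m}$, $m\in\beta$, and $D^2_{zz}\bar f(0)$ represents the restriction of $D^2L(\bar x)$ to $T$.
\end{itemize}
\end{lemma}

\begin{proof}
Inactive functions keep their signs near $\bar x$. Hence a nearby point is feasible exactly if the following holds there: all $h_i$ vanish, the active member of each pair $(F_{1,m},F_{2,m})$ with $m\notin\beta$ vanishes, $g_j\in\Hh$ for $j\in J_0$, and $(F_{1,m},F_{2,m})\in\Sw$ for $m\in\beta$. List the active functions in this order. By LICQ, we can append $p$ affine functions vanishing at $\bar x$ so that the resulting map $\Phi:\R^n\to\R^n$ has an invertible derivative at $\bar x$. Then $\Phi$ is a $C^2$-diffeomorphism near $\bar x$, and $\psi(y)=\Phi^{-1}(0_{n-d},y)$ parametrizes $M$ as required.

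By the chain rule, the partial derivatives of $f\circ\Phi^{-1}$ at $0$ are the coefficients of $Df(\bar x)$ in the basis formed by the rows of $D\Phi(\bar x)$. This gives (i) and the first part of (ii). All active functions vanish at $\psi(0,z)$. Therefore the columns of $Z=D_z\psi(0)$ form a basis of $T$, and $\bar f(0,z)=L(\psi(0,z))$. Since $DL(\bar x)=0$, differentiating twice yields $D^2_{zz}\bar f(0)=Z^{\top}D^2L(\bar x)Z$.
\end{proof}

When working near $\bar x$, we identify $C\cap V$ with its image in $M$ and write $f$ for $\bar f$.

\section{Morse theory}\label{sec:morse}

We work with deformations of $M$ which map every lower level set into itself.

\begin{definition}[Descent]
A descent is a family of maps $P_t:M\to M$, $t\in[0,1]$, jointly continuous in $(t,x)$, with $P_0(x)=x$ and $f(P_t(x))\le f(x)$ for all $t$ and $x$. It fixes a set $A$ if $P_t(x)=x$ for all $t$ and all $x\in A$.
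\end{definition}

If $P_t$ and $Q_t$ are descents, so is $P_t\circ Q_t$. A homotopy of $C\cap V$ which moves no point outside a compact subset of $C\cap V$ will be extended to $M$ by the identity; the extension is continuous.

\begin{lemma}[Descent away from W-stationary points]\label{lem:regular}
Let $K\subset M$ be a compact set whose points satisfy LICQ and are not W-stationary. Let $A\subset M$ be closed and disjoint from $K$. Then there are a descent $P_t$ fixing $A$ and a number $\delta>0$ such that
\[
   f(P_t(x))\le f(x)-\delta t\qquad\mbox{for all } x\in K,\ t\in[0,1].
\]
\end{lemma}

\begin{proof}
Take local coordinates at a point of $K$. By Lemma \ref{lem:chart}(i), there is a vector $\xi$ with $Df(0)\xi<-1$ which points along a $z$-axis or along the positive direction of an $\Hh$-axis. In both cases $C+s\xi\subset C$ for $s\ge0$. Choose $r>0$ such that $B(0,r)\subset V$, the set $C\cap B(0,r)$ misses $A$, and $Df(y)\xi\le-1$ on $B(0,r)$. Put $\chi(y)=\max\{0,r-\|y\|\}/\|\xi\|$, and extend $\chi$ to $M$ by zero. The map
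\[
   y\mapsto y+t\chi(y)\xi
\]
sends $C\cap B(0,r)$ into itself and moves no other point. So it is a descent which fixes $A$ and lowers the value of $f$ at each $x\in M$ by at least $t\chi(x)$.

By compactness, there are finitely many such descents $P^1_t,\ldots,P^N_t$ for which the sets $\{\chi_i>0\}$ cover $K$. Let $P_t=P_t^N\circ\cdots\circ P^1_t$. With $x_0=x$ and $x_i=P^i_t(x_{i-1})$ we have
\[
   f(P_t(x))\le f(x)-t\sum_{i=1}^N\chi_i(x_{i-1}).
\]
The sum is continuous in $(t,x)$. It is positive for $x\in K$: if $i$ is the first index with $\chi_i(x)>0$, then $x_{i-1}=x$. Hence it has a positive lower bound $\delta$ on $[0,1]\times K$.
\end{proof}

The model problem from \cite[Example 3.1]{shikhman} shows what to do at a W-stationary point.

\begin{example}[One switching constraint]\label{ex:model}
Let $f(u)=u_1+u_2$ on $\Sw$. The map $u\mapsto u-t|u|$ preserves $\Sw$ and lowers $f$ by $t\|u\|_1$. At $t=1$ it takes $\Sw$ to the union of the two nonpositive half-axes,
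\[
   \Sw_-=\{u\in\Sw \mid u_1\le0,\ u_2\le 0\}.
\]
This set is a bent line: $u\mapsto u_1-u_2$ is a homeomorphism $\Sw_-\to\R$ which preserves the norm and commutes with multiplication by positive numbers. For this reason each bi-active pair adds one to the dimension of the cell.
\end{example}

\begin{lemma}[Descent into a cell]\label{lem:saddle}
Let $\bar x$ be a nondegenerate W-stationary point with W-index $w$. There are a descent $Q_t$, an open neighborhood $U$ of $\bar x$ in $M$, and a homeomorphism $e$ of $B^w$ onto a set $E\subset M$ with $e(0)=\bar x$, such that:
\begin{itemize}
   \item[(i)] $s\mapsto f(e(s\omega))$ is strictly decreasing on $[0,1]$ for each $\omega\in\partial B^w$,
   \item[(ii)] $Q_1(U)\subset E$, and $Q_t(E)\subset E$ for all $t$,
   \item[(iii)] $f(Q_1(x))<f(x)$ whenever $Q_1(x)\neq x$.
\end{itemize}
\end{lemma}

\begin{proof}
Take local coordinates at $\bar x$ and apply Lemma \ref{lem:chart}. Multiply each coordinate $u_i$ by its Lagrange multiplier; by ND2 and ND3, this maps $C$ onto itself. By ND4, after a linear change of $z$ we have $z=(z^+,z^-)$ with $z^-\in\R^{QI}$ and
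\[
   f=f(\bar x)+q+R,\qquad q(y)=\sum_i u_i+\|z^+\|^2-\|z^-\|^2,
\]
where $R$ is a $C^2$-function with $DR(0)=0$ and $D^2_{zz}R(0)=0$. Put
\[
   X(y)=(-|u|,\,-z^+,\,z^-),\qquad \rho(y)=\|u\|_1+\|z\|^2 .
\]
For $t\in[0,1]$, passing from $y$ to $y+tX(y)$ multiplies each coordinate by $1-t$ or $1+t$. In particular, it preserves $C$.

{\bf The inequality.} We claim that, for some $r>0$ with $B(0,2r)\subset V$,
\begin{equation}\label{eq:key}
   f(y+tX(y))\le f(y)-\frac t2\,\rho(y)
   \qquad\mbox{for all } y\in B(0,r),\ t\in[0,1].
\end{equation}
For $q$ we compute
\[
   q(y+tX(y))-q(y)=-t\|u\|_1-(2t-t^2)\|z^+\|^2-(2t+t^2)\|z^-\|^2\le-t\rho(y).
\]
By the mean value theorem, $R$ changes by $t\,DR(y')X(y)$, where $y'$ lies between $y$ and $y+tX(y)$. Each coordinate of $y'$ is in modulus at most twice that of $y$. Hence $DR(0)=0$ and $D^2_{zz}R(0)=0$ give, as $y\to0$ and uniformly in $t$,
\[
   \|D_uR(y')\|=o(1),\qquad \|D_zR(y')\|\le O(1)\,\|u\|_1+o(1)\,\|z\| .
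\]
Consequently,
\[
   |DR(y')X(y)|\le\|D_uR(y')\|\,\|u\|_1+\|D_zR(y')\|\,\|z\|\le o(1)\,\rho(y).
\]
This is at most $\rho(y)/2$ for small $y$, which proves (\ref{eq:key}).

{\bf The cell.} For $y\in C$, the point $y+X(y)=(u-|u|,0,2z^-)$ lies in the cone
\[
   C_-=\{y\in C \mid u\le0,\ z^+=0\}=\{0\}\times\Sw_-^{|\beta|}\times\{0\}\times\R^{QI}.
\]
Let $E=C_-\cap B(0,r)$. Straightening each factor $\Sw_-$ as in Example \ref{ex:model} identifies $C_-$ with $\R^{|\beta|+QI}=\R^w$, preserving norms and rays. After scaling by $r$ we obtain the homeomorphism $e:B^w\to E$. On $C_-$ we have $X(y)=y$. Thus (\ref{eq:key}) gives $f((1+t)y)<f(y)$ for $y\in E\setminus\{0\}$ and $0<t\le1$. Together with the continuity of $f$ at $0$, this proves (i).

{\bf The descent.} Let $\chi:\R^d\to[0,1]$ be continuous, with $\chi(y)=1$ for $\|y\|\le r/4$ and $\chi(y)=0$ for $\|y\|\ge r/2$. Set
\[
   Q_t(y)=y+t\chi(y)X(y),\qquad U=\{y\in C \mid \|y\|<r/4\}.
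\]
By (\ref{eq:key}), $Q_t$ is a descent satisfying (iii). For $y\in U$ we have $Q_1(y)=y+X(y)\in E$. A point of $E$ moves only if its norm is less than $r/2$, and then it is multiplied by a factor in $[1,2]$. This proves (ii).
\end{proof}

\begin{remark}[Role of the doubling]
It would not suffice to shrink the ascending coordinates and keep the others. For $f(z)=z_1^2-z_2^2-z_1z_2^2$ and any $s\neq0$, moving $(s^2/2,s)$ to $(0,s)$ raises $f$ by $s^4/4$. A Morse lemma avoids this by removing the remainder. In (\ref{eq:key}) the remainder stays, and the gain from doubling $z_2$ compensates for it.
\end{remark}

The two lemmas yield the theorem. As in \cite{shikhman}, the W-index is defined only at nondegenerate points, so nondegeneracy belongs to the hypothesis of part (b).

\begin{theorem}[Shikhman {\cite[Theorem 3.4]{shikhman}}]\label{thm:main}
Assume that $M_a^b$ is compact and that each of its points satisfies LICQ.
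\begin{itemize}
   \item[(a)] {\bf (Deformation)} If no point of $M^b_a$ is W-stationary, then $M^a$ is a strong deformation retract of $M^b$.
   \item[(b)] {\bf (Cell-attachment)} Let $\bar x$ be the only W-stationary point in $M^b_a$. Suppose that $a<f(\bar x)<b$ and that $\bar x$ is nondegenerate with W-index $w$. Then $M^b$ has the homotopy type of $M^a$ with a $w$-cell attached.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $P_t$ and $\delta$ from Lemma \ref{lem:regular} with $K=M^b_a$ and $A=\emptyset$. Define
\[
   G_t(x)=P_{t\tau(x)}(x),\qquad
   \tau(x)=\min\left\{1,\frac{\max\{0,f(x)-a\}}{\delta}\right\}.
\]
This descent fixes $M^a$, and $f(G_1(x))\le\max\{a,f(x)-\delta\}$ for $x\in M^b$. If $N$ is an integer with $N\delta\ge b-a$, the $N$-fold composition $G_t\circ\cdots\circ G_t$ is therefore a strong deformation retraction of $M^b$ onto $M^a$.

\medskip
(b) We may assume $f(\bar x)=0$. Take $Q_t$, $U$, $e$ and $E$ from Lemma \ref{lem:saddle}. The set
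\[
   K=\{x\in M\setminus U \mid f(x)=0\}\subset M^b_a
\]
is compact and contains no W-stationary point. It misses $E$, since $f<0$ on $E\setminus\{\bar x\}$. Take $P_t$ and $\delta$ from Lemma \ref{lem:regular} for this $K$ and $A=E$. The descent $G_t=P_t\circ Q_t$ satisfies
\begin{equation}\label{eq:G}
   G_1(U)\subset E,\qquad G_t(E)\subset E\quad\mbox{for all } t .
\end{equation}

{\bf Step 1: passing the W-stationary level.} We have $f(G_1(x))<0$ for every $x\in M^0\setminus U$. This is clear if $f(Q_1(x))<0$. Otherwise $f(Q_1(x))=f(x)=0$, so $Q_1(x)=x\in K$ by Lemma \ref{lem:saddle}(iii), and $f(G_1(x))\le-\delta$.

Hence the continuous function $\max\{f,-f\circ G_1\}$ is positive on the compact set $M^b_a\setminus U$. Choose $0<\eps<\min\{-a,b\}$ so small that this function exceeds $\eps$ there, and that $f<-\eps$ on the compact set $e(\partial B^w)$. Since also $G_1(M^a)\subset M^a\subset M^{-\eps}$, we get
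\begin{equation}\label{eq:rest}
   G_1(M^\eps\setminus U)\subset M^{-\eps}.
\end{equation}
Put $Y=M^{-\eps}\cup E\subset M^\eps$. By (\ref{eq:G}) and (\ref{eq:rest}), $G_1$ maps $M^\eps$ into $Y$. The homotopy $G_t$ joins the identity to $G_1$, and it maps each of $M^\eps$ and $Y$ into itself. So $G_1:M^\eps\to Y$ is a homotopy inverse of the inclusion. Moreover, $M^\eps$ is a strong deformation retract of $M^b$ by (a). Thus $M^b$ is homotopy-equivalent to $Y$.

{\bf Step 2: $Y$ is $M^{-\eps}$ with a $w$-cell attached.} For $w=0$ this holds because $E=\{\bar x\}$. Let $w\ge1$. By Lemma \ref{lem:saddle}(i), for each $\omega\in\partial B^w$ there is exactly one $s(\omega)\in[0,1]$ with $f(e(s(\omega)\omega))=-\eps$, and $s(\omega)>0$. The function $s$ has a compact graph, so it is continuous. Hence
\[
   \lambda\omega\mapsto e(\lambda s(\omega)\omega),\qquad \lambda\in[0,1],\ \omega\in\partial B^w,
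\]
is a homeomorphism of $B^w$ onto $E'=\{x\in E \mid f(x)\ge-\eps\}$, and it sends precisely the boundary points into $M^{-\eps}$. Let $\varphi$ be its restriction to $\partial B^w$. As $Y$ is the union of the closed sets $M^{-\eps}$ and $E'$, it is homeomorphic to $M^{-\eps}\cup_\varphi B^w$.

{\bf Step 3: moving the cell down to $M^a$.} By (a), there is a strong deformation retraction $\Gamma_t$ of $M^{-\eps}$ onto $M^a$. Glue the cylinder $B^w\times[0,1]$ to $M^{-\eps}$ along its side $\partial B^w\times[0,1]$ by the map $(\omega,t)\mapsto\Gamma_t(\varphi(\omega))$. The union of the side with either end is a strong deformation retract of the cylinder, by radial projection from a point on the axis beyond the other end. So the glued space has both
\[
   M^{-\eps}\cup_\varphi B^w\qquad\mbox{and}\qquad M^{-\eps}\cup_{\Gamma_1\circ\varphi}B^w
\]
as deformation retracts. The first of them is $Y$. The second is deformed onto $M^a\cup_{\Gamma_1\circ\varphi}B^w$ by $\Gamma_t$, extended by the identity on $B^w$. Therefore $M^b$ is homotopy-equivalent to $M^a\cup_{\Gamma_1\circ\varphi}B^w$.
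\end{proof}

\end{document}
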